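\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,algoruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Oracle Complexity of Convex Losses with the Largest-$k$ Norm Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of gradients needed to find a critical point of $f(x)+\lambda(\|x\|_1-|||x|||_k)$, where $f$ is convex and $L$-smooth, $|||\cdot|||_k$ is the largest-$k$ norm, and the dimension is unrestricted. Existing bounds have order $L\Delta/\vep^2$, where $\Delta$ is the initial gap. First, for $\vep\le\lambda\le\sqrt{L\Delta}$, we show that an accelerated proximal DC method finds an $\vep$-stationary point with $O(L\Delta/(\lambda\vep))$ gradients. Second, we prove a matching lower bound for all randomized algorithms and every $k\ge1$. It holds even for $\vep$-critical points, provided that $\lambda\ge C\vep$ and $C\le L\Delta/\lambda^2\le\max\{k,\lambda/\vep\}$ for an absolute constant $C$. Third, we consider guarantees that are uniform in $\lambda$. For fixed $k$ and $X=L\Delta/\vep^2\to\infty$, the complexity of $\vep$-stationarity lies between $c_kX^{1-1/(k+2)}$ and $X^{1-1/(4k+2)+o(1)}$. Thus the known exponent can be lowered for every fixed $k$, and the largest possible saving has order $1/k$.
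\end{abstract}

\section{Introduction}

A common way to look for a solution with at most $k$ nonzero entries is to penalize all entries except the $k$ largest. This paper is concerned with the resulting problem
\begin{equation}\label{main}
\min_{x\in\R^d}\ F(x)=f(x)+\phi(x)-h(x),\qquad \phi(x)=\lambda\|x\|_1,\quad h(x)=\lambda|||x|||_k,
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $|||x|||_k$ is the sum of the $k$ largest values $|x_i|$. Deng and Lan \cite{DL} developed coordinate descent (CD) methods for objectives whose concave part is nonsmooth and inseparable, and Problem \eqref{main} is their motivating application. Their analysis reduces the norm of a composite subgradient to $\vep$ in $O(L\Delta/\vep^2)$ passes, where $\Delta$ bounds the initial gap. In their experiments on \eqref{main}, the accelerated difference-of-convex (DC) method ACPDC is the fastest. The accelerated rate that they prove for approximate stationarity, however, needs weak convexity, which \eqref{main} lacks.

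Our contribution is to quantify how far the order $\vep^{-2}$ can be improved for this problem. Throughout, we write
\[
T=L\Delta/\lambda^2,\qquad X=L\Delta/\vep^2 .
\]

Our first result is an upper bound. For $\vep\le\lambda\le\sqrt{L\Delta}$, a variant of ACPDC with proximal weight of order $L(\vep/\lambda)^2$ finds an $\vep$-stationary point with $O(L\Delta/(\lambda\vep))$ gradients. We also give a block-coordinate version.

This bound gives no improvement when $\lambda$ is comparable to $\vep$. For that regime we develop a second method, which replaces the quadratic proximal term by a slightly sublinear one. For $\vep\le\lambda$ and fixed $k$, it uses $(\lambda/\vep)^{2k}X^{1/2+o(1)}$ gradients. The proof shows that the supports visited by the method contain no large sunflower. The better of the two methods needs $X^{1-1/(4k+2)+o(1)}$ gradients, whatever the value of $\lambda$.

Finally, we prove lower bounds for all randomized algorithms, in sufficiently high dimension and from a prescribed starting point. If $\lambda\ge C\vep$ and $C\le T\le\max\{k,\lambda/\vep\}$, then $\Omega(L\Delta/(\lambda\vep))$ queries are needed even to find an $\vep$-critical point. Hence, for every $k\ge1$ and fixed $L,\Delta,\lambda$ with $T\ge C$, the optimal complexity is $\Theta(L\Delta/(\lambda\vep))$ as soon as $\vep\le\lambda^3/(L\Delta)$. A nested version of the construction shows that no bound for stationary points that is uniform in $\lambda$ can be smaller than $c_kX^{1-1/(k+2)}$. This second bound also covers the composite subgradient of \cite{DL} when the subgradient of $h$ is computed by sorting.

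\paragraph{Related work}
The penalty in \eqref{main} was studied in \cite{GTT} and, under the name trimmed lasso, in \cite{BCM}. Exact penalty properties of its stationary points are given in \cite{YG}. The complexity bounds known to us for this problem, or for DC classes containing it, all have order $\vep^{-2}$ in their respective optimality measures \cite{DL,LZS,SS,Yun}. That order is tight for the classical DC algorithm on general DC functions \cite{AKZ,GT}, and for all algorithms on general smooth functions \cite{CDHS}. These results do not settle the case \eqref{main}, in which the loss is convex and the only nonconvex term is fixed and known. The same is true of the hardness results for general Lipschitz functions \cite{KS}. Acceleration by inexact proximal steps is well understood for weakly convex functions \cite{DL,KMM}, and our first method follows that scheme.

We borrow several tools. The inner solvers come from \cite{LPR,LLX}. The second method uses the argument behind Ekeland's variational principle \cite{Eke} and the sunflower lemma \cite{ER}. The lower bounds use a chain of the type introduced by Nesterov \cite{Nes04}, the zero-chain viewpoint of \cite{CDHS}, and a random embedding in the spirit of \cite{WS}. Since the penalty is not rotation invariant, we hide coordinates instead of directions.

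\paragraph{Outline of the paper}
Section \ref{sec:pre} fixes the notation and the optimality measures. Sections \ref{sec:acc} and \ref{sec:long} analyze the two methods. Section \ref{sec:low} proves the lower bounds and compares them with the upper bounds. Section \ref{sec:con} lists what remains open.

\section{Notations and Preliminaries}\label{sec:pre}

The norm $\|\cdot\|$ is Euclidean, $[d]=\{1,\dots,d\}$, $t_+=\max\{t,0\}$, and $1\le k<d$. Constants in $O(\cdot)$ are absolute. An instance consists of a convex function $f$ with $L$-Lipschitz gradient and a point $x^0$ with $F(x^0)-\inf F\le\Delta$. An algorithm knows $x^0,L,\Delta,\lambda,k,\vep$ and learns about $f$ through queries. Our methods use only values and gradients. In the lower bounds a query may return any information determined by $f$ on an arbitrarily small neighborhood of the query point, and the output counts as a query.

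Consider the condition
\begin{equation}\label{eq:res}
\dist\bigl(v,\nabla f(x)+\partial\phi(x)\bigr)\le\vep .
\end{equation}
We call $x$
\begin{enumerate}
\item \emph{$\vep$-critical} if \eqref{eq:res} holds for some $v\in\partial h(x)$;
\item \emph{vertex $\vep$-critical} if it holds for some extreme point $v$ of $\partial h(x)$;
\item \emph{$\vep$-stationary} if it holds for all $v\in\partial h(x)$.
\end{enumerate}
Each notion implies the previous one. For $\vep=0$, the first and the third are the notions of \cite{DL}. The extreme points in the second are the subgradients obtained by sorting.

For $S\subset[d]$ with $|S|=k$, define
\[
F_S(x)=f(x)+\lambda\sum_{i\notin S}|x_i|,\qquad \rho_S(x)=\dist(0,\partial F_S(x)).
\]
We call $S$ a \emph{top set} of $x$ if $|x_i|\ge|x_j|$ for all $i\in S$ and $j\notin S$. Each $F_S$ is convex, and $F(x)\le F_S(x)$ with equality exactly for the top sets.

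\begin{lemma}\label{lem:switch}
Let $\vep\le\lambda$ and $\rho_S(y)\le\vep/2$.
\begin{enumerate}
\item If $S$ is a top set of $y$, then increasing each $|y_i|$, $i\in S$, by $\vep/(2L\sqrt k)$ gives an $\vep$-stationary point.
\item Otherwise there are a top set $S'$ of $y$ and $i\in S'$ with $|\nabla_if(y)|\ge\lambda/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case the change increases $\rho_S$ by at most $\vep/2$. Afterwards $S$ is the only top set and its entries are nonzero. So $h$ is differentiable there, and the left side of \eqref{eq:res} equals $\rho_S$.

In the second case, let $i$ maximize $|y_i|$ outside $S$. Then $|y_i|>\min_{j\in S}|y_j|$, so $y_i\ne0$ and $i$ belongs to a top set. Since $i\notin S$, we have $|\nabla_if(y)|\ge\lambda-\vep/2$.
\end{proof}

Both methods solve subproblems of the form
\begin{equation}\label{eq:sub}
\Phi(y)=F_S(y)+\tfrac\mu2\|y-x\|^2,\qquad \Phi^*=\min\Phi,\qquad\mu>0 .
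\end{equation}
The method FISTA-G \cite{LPR}, started at $u$ and run for $K$ steps, returns $y$ with
\[
\dist(0,\partial\Phi(y))^2=O\bigl((L+\mu)(\Phi(u)-\Phi^*)/K^2\bigr).
\]
Therefore $O(\sqrt{1+L/\mu})$ gradients suffice to obtain
\begin{equation}\label{eq:halve}
\dist(0,\partial\Phi(y))^2\le\mu(\Phi(u)-\Phi^*),\qquad \Phi(y)-\Phi^*\le\tfrac12(\Phi(u)-\Phi^*).
\end{equation}
The second inequality follows from the first by strong convexity.

\section{Accelerated Proximal DC Method}\label{sec:acc}

In this section we show that the prox-linearization scheme of \cite{DL} reaches the order $1/\vep$ once its proximal weight is tied to $\vep/\lambda$. The reason is that a change of top set after an accurate convex solve releases a gradient entry of size $\lambda/2$.

To include CD methods, let the variables be split into $m$ blocks, and let $L_{\max}$ be the largest block Lipschitz constant of $\nabla f$. For $m=1$ we have $L_{\max}=L$. In general, convexity allows us to take $L\le mL_{\max}$ \cite{Nes12}.

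\begin{algorithm2e}[H]
\KwIn{$x=x^0$, $\eta=\min\{\lambda^2/(8L_{\max}),\Delta\}$, $\mu=\vep^2/(16\eta)$;}
\While{true}{
Choose a top set $S$ of $x$ and form $\Phi$ as in \eqref{eq:sub}\;
Find $y$ with $\dist(0,\partial\Phi(y))^2\le2\mu(\Phi(x)-\Phi(y))$\;
\uIf{$\rho_S(y)>\vep/2$}{set $x=y$\;}
\uElseIf{$S$ is a top set of $y$}{return the point of Lemma \ref{lem:switch}(1)\;}
\Else{take $i$ from Lemma \ref{lem:switch}(2) and set $x=y-L_{\max}^{-1}\nabla_if(y)e_i$\;}
}
\caption{Accelerated proximal DC method\label{alg:acc}}
\end{algorithm2e}

\begin{theorem}\label{thm:acc}
Let $\vep\le\lambda$. Algorithm \ref{alg:acc} returns an $\vep$-stationary point within $1+\Delta/\eta$ iterations.
\begin{enumerate}
\item For $m=1$ it can be implemented deterministically with
\[
O\Bigl(1+\frac{\sqrt{L\Delta}}{\vep}+\frac{L\Delta}{\lambda\vep}\Bigr)
\]
queries.
\item If $\lambda^2\le L_{\max}\Delta$, it can be implemented with an expected number
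\[
O\Bigl(\frac{mL_{\max}\Delta}{\lambda\vep}\log\frac{2m\lambda}{\vep}\Bigr)
\]
of block gradients and function values.
\end{enumerate}
\end{theorem}
\begin{proof}
The test imposed on $y$ gives
\begin{equation}\label{eq:decrease}
\rho_S(y)^2\le2\dist(0,\partial\Phi(y))^2+2\mu^2\|y-x\|^2\le4\mu\bigl(F_S(x)-F_S(y)\bigr).
\end{equation}
In particular $F(y)\le F_S(y)\le F(x)$. In the first branch, \eqref{eq:decrease} shows that $F$ decreases by at least $\eta$. In the third branch, the coordinate $i$ is not penalized in $F_{S'}$, so the new point has value at most
\[
F_{S'}(y)-\lambda^2/(8L_{\max})\le F(y)-\eta .
\]
This bounds the number of iterations.

For the first part, \eqref{eq:halve} with $u=x$ implies the test. One iteration therefore costs $O(1+\sqrt{L\eta}/\vep)$ queries, and there are at most $2\Delta/\eta$ iterations.

For the second part, we use the accelerated CD method of \cite{LLX}. After $t$ block steps on $\Phi$, its expected gap is at most $2(1-\sqrt{\tilde\mu}/m)^t(\Phi(x)-\Phi^*)$, where $\tilde\mu=\mu/(L_{\max}+\mu)$. One full proximal gradient step then gives a point $y$ at which $\dist(0,\partial\Phi(y))^2$ is at most $8(L+\mu)$ times that gap. Here $\mu=L_{\max}\vep^2/(2\lambda^2)$. By Markov's inequality, $t=O(m(\lambda/\vep)\log(2m\lambda/\vep))$ steps give \eqref{eq:halve} with probability at least $1/2$. The test can be checked with $m$ block gradients and two values, and we repeat the run until it is passed.
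\end{proof}

\section{Proximal DC Method with a Sublinear Proximal Term}\label{sec:long}

Our next goal is to improve on $X=L\Delta/\vep^2$ when $\lambda/\vep$ is small. By rescaling $x$ and $F$, we assume in this section that $L=\vep=1$, so that $\Delta=X$. We also assume $\lambda\ge1$ and $\Delta\ge e^{10}$.

Set $\gamma=1/\ln\Delta$ and $c_0=1/100$. For $a=0,1,2,\dots$ and $s\ge0$, define
\[
R_a=e^{\gamma a},\qquad \omega_a(s)=\frac{c_0}{2}R_a^{-\gamma}\Bigl(\frac{s^2}{R_a}+R_a\Bigr),\qquad \omega(s)=\min_a\omega_a(s).
\]
For $s\ge1$, the function $\omega$ behaves like $s^{1-\gamma}$, so one long step is cheaper than several short ones. Since $\omega$ is a minimum of quadratics, its proximal problem reduces to problems of the form \eqref{eq:sub}.

\begin{lemma}\label{lem:omega}
The function $\omega$ is nondecreasing, $\omega(0)=c_0/2$, $\omega(s)\ge c_0s^{1-\gamma}/2$, and $\omega(s)\le2c_0s$ for $s\ge1/2$. If $s_1$ is the largest of $s_1,\dots,s_p\ge0$, then
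\begin{equation}\label{eq:subadd}
\omega(s_1+\dots+s_p)\le\omega(s_1)+e^{-\gamma^2}\sum_{l\ge2}\omega(s_l).
\end{equation}
\end{lemma}
\begin{proof}
The first two claims are immediate, and the third follows from $\omega_a(s)\ge\frac{c_0}2R_a^{-\gamma}\max\{R_a,s\}$. For $s>0$ put
\[
\sigma(s)=\omega(s)/s=c_0\min_ae^{-\gamma^2a}\cosh(\ln s-\gamma a).
\]
For $u>0$ we have $\cosh(u-\gamma)\le e^{\gamma^2/2}\cosh u$. Hence a minimizing index $a$ satisfies $R_a\ge s$, since otherwise $a+1$ would be better.

Let $s'>s$. If $s'\le R_a$, the same index shows that $\sigma(s')\le\sigma(s)$. Otherwise, the first index $a'>a$ with $R_{a'}\ge s'$ gives
\[
\sigma(s')\le c_0e^{-\gamma^2a'}\cosh\gamma\le c_0e^{-\gamma^2a}\le\sigma(s).
\]
So $\sigma$ is nonincreasing, and the fourth claim follows from $\sigma(1/2)\le5c_0/4$.

Shifting the index by one shows that $\sigma(e^\gamma s)\le e^{-\gamma^2}\sigma(s)$. Now let $s=\sum_l s_l$, and suppose that $s>0$. We have $\omega(s)=\sum_ls_l\sigma(s)$, with $s\ge s_1$ and $s\ge2s_l\ge e^\gamma s_l$ for $l\ge2$. This proves \eqref{eq:subadd}.
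\end{proof}

\begin{lemma}\label{lem:prox}
Let $S$ be a top set of $x$, and let $F(x)\le F(x^0)+1$. With $O(\sqrt\Delta\ln^3\Delta)$ queries one can find $y$ such that
\begin{equation}\label{eq:prox}
\rho_S(y)\le\tfrac12,\qquad F_S(y)+\omega(\|y-x\|)\le\inf_u\bigl\{F_S(u)+\omega(\|u-x\|)\bigr\}+c_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_a=F_S+\omega_a(\|\cdot-x\|)$. The infimum in \eqref{eq:prox} equals $\min_a\min\Phi_a$, and indices with $\omega_a(0)>\Delta+2$ cannot attain it. There remain $O(\ln^2\Delta)$ indices. For these, $R_a=O(\Delta)$, and the modulus $\mu_a=c_0R_a^{-1-\gamma}$ satisfies $1/\mu_a=O(\Delta)$.

For each of them, apply \eqref{eq:halve} $O(\ln\Delta)$ times, until the gap and $\dist(0,\partial\Phi_a)$ are at most $c_0$. Select the pair $(a,y)$ with the smallest value $\Phi_a(y)$, and let $s=\|y-x\|$. Then $\Phi_a(y)$ is within $c_0$ of the infimum. This gives the second inequality in \eqref{eq:prox}, and also $\omega_a(s)\le\omega(s)+c_0$.

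If $s\ge1$, it follows that $\mu_as^2/2\le3c_0s$. If $s\le1$, then $\mu_as\le c_0$. In both cases $\rho_S(y)\le c_0+\mu_as\le7c_0$.
\end{proof}

\begin{algorithm2e}[H]
\KwIn{$y^0=x^0$ and a top set $S_1$ of $x^0$;}
\For{$j=1,2,\dots$}{
Obtain $y^j$ from Lemma \ref{lem:prox} with $x=y^{j-1}$ and $S=S_j$\;
\lIf{$S_j$ is a top set of $y^j$}{return the point of Lemma \ref{lem:switch}(1)}
Let $S_{j+1}$ be the top set of $y^j$ given by Lemma \ref{lem:switch}(2)\;
}
\caption{Proximal DC method with a sublinear proximal term\label{alg:long}}
\end{algorithm2e}

\begin{theorem}\label{thm:long}
Let $\vep\le\lambda$ and $X\ge e^{10}$. Algorithm \ref{alg:long} returns an $\vep$-stationary point after at most
\[
\sqrt X\,(k\lambda/\vep)^{2k}\exp\bigl(O(k\sqrt{\ln X})\bigr)
\]
queries.
\end{theorem}
\begin{proof}
Let $V_j=F_{S_j}(y^j)$ and $s_j=\|y^j-y^{j-1}\|$. Taking $u=x^0$ in \eqref{eq:prox} gives $V_1\le F(x^0)+c_0$. For $j\ge2$, define the gain $g_j=V_{j-1}-V_j$. By Lemma \ref{lem:switch}(2), a coordinate step of length $\lambda/2$ from $y^{j-1}$ lowers $F_{S_j}$ by at least $\lambda^2/8$. Use this point as $u$ in \eqref{eq:prox}. Since $F_{S_j}(y^{j-1})\le V_{j-1}$, we obtain
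\begin{equation}\label{eq:gain}
g_j\ge\omega(s_j)+\lambda^2/8-c_0\lambda-c_0\ge\omega(s_j)+1/10 .
\end{equation}
Thus Lemma \ref{lem:prox} applies in every iteration, and $\sum_{j\ge2}g_j\le\Delta+1$. By Lemma \ref{lem:omega} and the choice of $\gamma$, there is an absolute constant $C'$ with
\begin{equation}\label{eq:length}
s_j\le(200g_j)^{1/(1-\gamma)}\le C'g_j .
\end{equation}

We first show that old sets fall behind. By \eqref{eq:prox} and the subadditivity of $\omega$, every $u$ satisfies $F_{S_i}(u)\ge V_i-\omega(\|u-y^i\|)-c_0$. For $2\le i<j$ put
\[
\Gamma(i,j)=\sum_{i<l\le j}g_l-\max_{i<l\le j}g_l ,
\]
and let $l^*$ index the longest step with $i<l\le j$. Taking $u=y^j$ and using \eqref{eq:subadd} and \eqref{eq:gain}, we find
\begin{equation}\label{eq:behind}
\begin{aligned}
F_{S_i}(y^j)-F_{S_j}(y^j)&\ge\sum_{i<l\le j}g_l-\omega\Bigl(\sum_{i<l\le j}s_l\Bigr)-c_0\\
&>(1-e^{-\gamma^2})\sum_{i<l\le j,\ l\ne l^*}g_l\ \ge\ \frac{\gamma^2}2\Gamma(i,j).
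\end{aligned}
\end{equation}
In particular, the sets $S_2,S_3,\dots$ are distinct.

Next, fix a sunflower among these sets. This is a subfamily whose members consist of a common kernel and pairwise disjoint petals $P_i$. Let $K(G)$ be the largest number of its members whose indices lie in an interval $I$ with $\sum_{l\in I}g_l\le G$. By \eqref{eq:gain}, $K(G)=0$ for $G<1/10$. Set
\[
\beta=e^{-\sqrt{\ln\Delta}},\qquad p=\bigl\lceil k\bigl(4C'\lambda/(\gamma^2\beta)\bigr)^2\bigr\rceil .
\]
We claim that
\begin{equation}\label{eq:rec}
K(G)\le2p+1+2K(\beta G).
\end{equation}

Consider an interval $I$ of total gain at most $G$ that contains more than $2p$ members. Define the variation of a petal $P$ as $\sum_{l\in I}\|(y^l-y^{l-1})_P\|_1$. Any $p$ petals are disjoint and contain at most $pk$ coordinates in total. By \eqref{eq:length}, their variations sum to at most $\sqrt{pk}\,C'G$. Hence some member $S_i$ among the first $p$ and some member $S_j$ among the last $p$ have petals of variation at most $C'G\sqrt{k/p}$. The function
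\[
F_{S_i}(y)-F_{S_j}(y)=\lambda\bigl(\|y_{P_j}\|_1-\|y_{P_i}\|_1\bigr)
\]
is nonpositive at $y^{i-1}$, where $S_i$ is a top set. So it is at most $2\lambda C'G\sqrt{k/p}$ at $y^j$, and \eqref{eq:behind} gives $\Gamma(i,j)\le\beta G$.

Apart from the first $p$ and the last $p$, all members in $I$ have indices in $(i,j]$. Removing an index of largest gain splits $(i,j]$ into two intervals, each of gain at most $\beta G$. This proves \eqref{eq:rec}.

Starting from $G=\Delta+1$, the recursion has depth $O(\sqrt{\ln\Delta})$. Therefore every sunflower has at most $K_0=k\lambda^2\exp(O(\sqrt{\ln\Delta}))$ members. The sunflower lemma \cite{ER} states that a family of distinct $k$-sets with no sunflower of more than $K_0$ members has at most $k!\,K_0^k$ sets. So there are at most $1+k!\,K_0^k$ iterations, and Lemma \ref{lem:prox} bounds the cost of each.
\end{proof}

\section{Lower Bounds for Randomized Algorithms}\label{sec:low}

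We now show that Theorem \ref{thm:acc} is tight over a range of parameters that grows with $k$. Recall that $T=L\Delta/\lambda^2$.

\begin{theorem}\label{thm:low}
There is an absolute constant $C$ with the following property. In each case below, for every randomized algorithm there is an instance of \eqref{main}, of dimension polynomial in $k$, $T$ and $\lambda/\vep$, on which the stated event has probability at least $9/10$.
\begin{enumerate}
\item If $\lambda\ge C\vep$ and $C\le T\le\max\{k,\lambda/\vep\}$, then none of the first $C^{-1}L\Delta/(\lambda\vep)$ queries is $\vep$-critical.
\item If $r\in[k]$ and $C^r\le T\le(\lambda/(r\vep))^r$, then none of the first $C^{-r}L\Delta/(\lambda\vep)$ queries is vertex $\vep$-critical.
\end{enumerate}
\end{theorem}

The instance forces a long sequence of changes of the top set. When a coordinate enters the top set, it pulls on a chain of about $\lambda/\vep$ variables. The far end of that chain lifts the next coordinate into the top set. The chain is discovered one variable at a time, and it stores only $O(\lambda^2/L)$ of the objective. A polytope inside the convex loss controls which coordinates can be large together.

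We build the instance for $\vep=1$, $\lambda\ge10^5$ and an absolute smoothness constant $L_0$, and we rescale at the end.

\subsection*{The convex loss}

Put
\[
M=\lfloor\lambda\rfloor,\qquad\zeta=M^{-1/2},\qquad W=10M^{3/2}.
\]
Take a rooted ordered tree with nodes $0,1,\dots,N$ in preorder, so that $0$ is the root. Choose an integer $k'\in[k]$, heights $C_a>0$ for $1\le a\le N$, and lifts $0<H_a\le M^2$ for $0\le a<N$. These data are specified below.

A \emph{flow} is a vector $\theta\ge0$ indexed by the nodes such that $\theta_0=1$ and
\[
\pi_a:=\theta_a-\sum_{b\text{ child of }a}\theta_b\ge0\quad\text{for all }a.
\]
Thus $\theta$ is the mixture, with weights $\pi_a$, of the indicators of the paths from the root to the nodes $a$. The \emph{active variables} are, in order,
\begin{equation}\label{eq:order}
w_{0,1},\dots,w_{0,M-1},\ t_1,\ w_{1,0},\dots,w_{1,M-1},\ t_2,\ \dots,\ w_{N-1,M-1},\ t_N .
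\end{equation}
Their number is $J=N(M+1)-1\ge NM$. We also abbreviate $w_{0,0}=W$ and $w_{a,M}=\zeta t_{a+1}$. Let $P$ be the polytope of all $(t,w_{\cdot,0})$ for which some flow satisfies
\begin{equation}\label{eq:P}
C_a\theta_a\le t_a\le C_a\theta_a+H_{a-1}\theta_{a-1}\quad(1\le a\le N),\qquad w_{a,0}=W\theta_a\quad(1\le a<N).
\end{equation}
Note that $0\in P$.

Split the coordinates into $D$ \emph{lower}, $D$ \emph{upper} and $k-k'$ \emph{reserved} ones, where $D$ is large. Place the variables $t_a$ at distinct uniformly random upper coordinates. Independently, place the active variables $w_{a,i}$ at distinct uniformly random lower coordinates. The other lower and upper coordinates are \emph{idle}. Let $\psi(0)=0$ and $\psi'(s)=\min\{s_+,8\sqrt M\}$, and define on $\R^d$
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi(z)={}&\tfrac12\dist\bigl((t,w_{\cdot,0}),\,P+[-\zeta,\zeta]^{2N-1}\bigr)^2+\sum_{a=0}^{N-1}\sum_{i=1}^M\psi(w_{a,i-1}-w_{a,i}-\zeta)\\
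&+\tfrac12\sum_{i\text{ idle upper}}(|z_i|-\zeta)_+^2 .
\end{aligned}
\end{equation}
This function is convex and nonnegative, and its gradient is $5$-Lipschitz. Moreover, $\Psi(0)\le80\lambda^2$ and $\|\nabla\Psi(0)\|\le8\sqrt M$.

Let $\mathcal V$ be the set of $v\in[0,1]^d$ that are supported on the upper coordinates and have sum $k'$. Let $E$ be an upper bound on the sum of at most $k'$ of the entries $t_a$ at any point of $P$. Since $\|v\|^2\le k'$ for $v\in\mathcal V$, the first and third terms of \eqref{eq:Psi} give
\begin{equation}\label{eq:gap}
\Psi(z)-\lambda\langle v,z\rangle\ge\Psi(0)-\Delta_0\quad(v\in\mathcal V),\qquad \Delta_0:=\lambda E+(80+k')\lambda^2 .
\end{equation}

Set $R=2\Delta_0+8\lambda\sqrt k$, which does not depend on $D$, and take any $B\ge3R+3\lambda\sqrt d$. Let $x^0$ equal $2B$, $4B$ and $6B$ on the lower, upper and reserved coordinates, respectively. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $z=x-x^0$, the loss is
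\begin{equation}\label{eq:f}
f(x)=\chi(\|z\|/R)\Psi(z)+C_0(\|z\|-R/2)_+^2-\lambda\sum_{i\text{ not reserved}}z_i .
\end{equation}

\begin{lemma}\label{lem:reduce}
If $C_0$ is a sufficiently large absolute constant, then $f$ is convex and $L_0$-smooth with $L_0$ absolute, and $F(x^0)-\inf F\le\Delta_0$. If $x$ is $1$-critical, then $\|z\|\le R$ and
\begin{equation}\label{eq:equil}
\|\nabla\Psi(z)-\lambda v\|\le3\quad\text{for some }v\in\operatorname*{argmax}_{v'\in\mathcal V}\langle v',z\rangle .
\end{equation}
If $x$ is vertex $1$-critical, then $v$ can be taken in $\{0,1\}^d$.
\end{lemma}
\begin{proof}
On $\|z\|\le2R$ we have $\Psi=O(R^2)$ and $\|\nabla\Psi\|=O(R)$. So the first term of \eqref{eq:f} has an $O(1)$-Lipschitz gradient of norm $O(R)$, and it is convex on $\|z\|<R$. The second term is convex and $2C_0$-smooth, and its Hessian is at least $(C_0/2)I$ on $\|z\|>2R/3$. This gives convexity and smoothness.

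For $\|z\|<B$, all entries of $x$ are positive and the three groups keep their order. There we have
\[
F(x)-F(x^0)=\chi(\|z\|/R)\Psi(z)-\Psi(0)+C_0(\|z\|-R/2)_+^2-\lambda\max_{v\in\mathcal V}\langle v,z\rangle .
\]
By \eqref{eq:gap}, this is at least $-\Delta_0$ for $\|z\|\le R$. For every $\|z\|\ge R$, the convexity of $\phi$ and the Lipschitz continuity of $h$ give
\[
F(x)-F(x^0)\ge-\Psi(0)+C_0\|z\|^2/4-2\lambda\sqrt k\|z\|\ge-\Delta_0 .
\]

Now let $x$ be $1$-critical. For $\|z\|\ge R$, the second term of \eqref{eq:f} has a gradient of norm at least $C_0\|z\|$. The other contributions to the residual have norm $O(R)$ if $\|z\|<B$, and at most $3\lambda\sqrt d$ if $\|z\|\ge B$. Hence $\|z\|\le R$.

The residual is then $\nabla\Psi(z)-\lambda v+\nu z/\|z\|$, where $v$ is a maximizer as in \eqref{eq:equil} and $\nu=2C_0(\|z\|-R/2)_+$. Extreme points of $\partial h(x)$ correspond to $v\in\{0,1\}^d$. If $\nu>0$, then $\|z\|\ge\Delta_0$, and convexity together with \eqref{eq:gap} gives
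\[
\langle\nabla\Psi(z)-\lambda v,z\rangle\ge-\Delta_0\ge-\|z\|.
\]
Thus $\nu\le2$, which proves \eqref{eq:equil}.
\end{proof}

\subsection*{Location of the critical points}

Fix $z$ and $v$ satisfying \eqref{eq:equil}, and write $v_a$ for the entry of $v$ at $t_a$. We will use the following property of a maximizer over $\mathcal V$: an upper coordinate that is strictly larger than one of positive weight has weight $1$.

Let $q$ be the gradient of the first term of \eqref{eq:Psi}, with entries $q_a$ at $t_a$ and $q'_a$ at $w_{a,0}$. Write the projection of $(t,w_{\cdot,0})$ as a point $(\bar t,\bar w)\in P$ plus an element of the cube. Let $\theta$ be a flow associated with $(\bar t,\bar w)$ by \eqref{eq:P}. For $a\ge1$ define
\[
u_a=q_aC_a+q'_aW+(q_{a+1})_+H_a ,
\]
where terms that do not exist for $a=N$ are read as zero. Let $U(b)$ be the sum of $u_a$ over the non-root nodes on the path to $b$.

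\begin{lemma}\label{lem:mech}
The following statements hold.
\begin{enumerate}
\item We have $|t_a-\bar t_a|\le2\lambda$ for all $a$, and $|z_i|\le2\lambda$ for all idle upper coordinates.
\item We have $|u_a-\lambda v_aC_a-\lambda v_{a+1}H_a|\le11C_a+121\lambda^2$.
\item If $\pi_b>0$, then $b$ maximizes $U$.
\item If $a<N$ and $\theta_a=1$, then $t_{a+1}\ge H_a-2\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau_{a,i}=\psi'(w_{a,i-1}-w_{a,i}-\zeta)\in[0,8\sqrt M]$. The entries of $\nabla\Psi(z)-\lambda v$ at $t_a$, at $w_{a,0}$, and at $w_{a,i}$ with $1\le i<M$ are, respectively,
\[
q_a-\zeta\tau_{a-1,M}-\lambda v_a,\qquad q'_a+\tau_{a,1},\qquad\tau_{a,i+1}-\tau_{a,i}.
\]
By \eqref{eq:equil}, we get $|q_a-\lambda v_a|\le11$ and $|q'_a|\le11\sqrt M$. Also $|t_a-\bar t_a|\le|q_a|+\zeta$, and an idle upper coordinate satisfies $|z_i|\le\lambda+3+\zeta$. The first two statements follow.

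The vector $q$ is normal to $P$ plus the cube at the projection. Hence $(\bar t,\bar w)$ maximizes $\langle q,\cdot\rangle$ over $P$. It follows that $\theta$ maximizes $\sum_au_a\theta_a=\sum_b\pi_bU(b)$, which is the third statement. It also follows that $\bar t_a$ attains its upper bound in \eqref{eq:P} whenever $q_a>0$.

Let $\theta_a=1$. By the Cauchy--Schwarz inequality, the numbers $\tau_{a,i}$ differ from each other by at most $3\sqrt M$. If one of them equals $8\sqrt M$, then $q_{a+1}\ge5-3>0$, so $\bar t_{a+1}\ge H_a$. Otherwise each difference $w_{a,i-1}-w_{a,i}$ is less than $8\sqrt M+\zeta$. Since $w_{a,0}\ge W-12\sqrt M$, summation gives
\[
\zeta t_{a+1}\ge2M^{3/2}-13\sqrt M\ge M^{3/2}.
\]
Then $t_{a+1}\ge M^2\ge H_a$.
\end{proof}

We use three sets of data. In each of them $H_a\le M^2$.
\begin{itemize}
\item[(A)] The tree is a path with $N\le10^{-5}\lambda$, and $k'=1$. With $\delta=10^4\lambda$, set $C_a=\delta$ and $H_a=2\delta(N+a)$.
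\item[(B)] The tree is a path, and $k'=N+1$. With $\delta=10^4\lambda$, set $C_a=H_a=\delta$.
\item[(C)] The tree is the complete $n$-ary tree of depth $r$, where $1\le n\le10^{-5}\lambda/r$, and $k'=r$. The leaves have level $1$ and the children of the root have level $r$. Put $\delta=10^4r\lambda$ and $\delta_\ell=(8n)^{\ell-1}\delta$. A node of level $\ell$ that is the $i$th child of its parent has $C_a=i\delta_\ell$. A leaf has $H_a=C_a+\delta/2$. An internal node at depth $j\in\{0,\dots,r-1\}$ has $H_a=10\lambda(j+1)$.
\end{itemize}
We may take $E=5N\delta$ in (A) and (B), and $E=(8n)^r\delta$ in (C).

\begin{lemma}\label{lem:path}
For the data (A) or (B), relation \eqref{eq:equil} implies $t_N\ge1$.
\end{lemma}
\begin{proof}
The error in Lemma \ref{lem:mech}(2) is at most $\lambda\delta/50$. Let $a$ be the last node with $\theta_a=1$. If $a=N$, then $t_N\ge\delta-2\lambda$, and we are done. Suppose that $a<N$. Then $\pi_a>0$, so $a$ maximizes $U$. In particular $u_{a+1}\le0$, which forces $v_{a+1}<1/2$. On the other hand, $t_{a+1}\ge H_a-2\lambda$ exceeds every idle upper coordinate.

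In case (B), some idle upper coordinate has positive weight, because $k'>N$. Thus $v_{a+1}=1$, a contradiction.

In case (A), every node $1\le b\le a$ has $t_b\le\delta+H_{a-1}+2\lambda<t_{a+1}$. So the whole weight lies on nodes $b>a$, and at least half of it lies on nodes $b\ge a+2$. Since every lift is at least $2N\delta$, we get
\[
U(N)-U(a)\ge\lambda N\delta-N\lambda\delta/50>0 .
\]
This is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:tree}
For the data (C), relation \eqref{eq:equil} with $v\in\{0,1\}^d$ implies $t_N\ge1$.
\end{lemma}
\begin{proof}
Let $S$ be the support of $v$. It consists of $r$ largest upper coordinates, and we identify a node $a$ with the coordinate $t_a$. At level $\ell$, the error in Lemma \ref{lem:mech}(2) is at most $\lambda\delta_\ell/50$. All lifts are at most $2n\delta$, and those of internal nodes are at most $\delta/1000$.

Call a node $a$ \emph{good} if $\theta_a=1$ and every non-root node on the path to $a$ belongs to $S$ and has no later sibling in $S$. The root is good. We show that a good internal node $a$ has a good child. Let $\ell$ be the level of its children, and note that $\theta$ vanishes outside the path to $a$ and the subtree of $a$.

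First, some child of $a$ lies in $S$. Suppose not. The path to $a$ has fewer than $r$ non-root nodes, so $S$ contains a coordinate $b$ off this path. As $a+1\notin S$, the value of $b$ is at least
\[
t_{a+1}\ge H_a-2\lambda\ge8\lambda .
\]
Hence $b$ is a node with $\bar t_b>0$, so $\theta_b>0$ or $\theta_{b-1}>0$. This leaves three cases.
\begin{itemize}
\item The node $b$ is a proper descendant of a child $c$ of $a$. Then both $b$ and $b-1$ lie in the subtree of $c$, so $\bar t_b\le3n\delta_{\ell-1}\theta_c\le\bar t_c/2$. Since $t_b\ge t_c$, we get $\bar t_c\le8\lambda$ and then $t_b\le6\lambda$. This is too small.
\item The node $b-1$ is a proper ancestor of $a$. Then $\theta_b=0$ and $t_b\le H_{b-1}+2\lambda\le H_a-8\lambda$. This is also too small.
\item The node $b-1$ is the last node in the subtree of $a$. Then $b$ is a later sibling of a node on the path to $a$, which is excluded because $a$ is good.
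\end{itemize}

Next, let $c$ be the last child of $a$ in $S$. We have
\[
U(c)-U(a)=u_c\ge\lambda C_c-\lambda\delta_\ell/50>0 .
\]
Let $b$ lie in the subtree of another child $c'$. We claim that $U(b)<U(c)$.

If $\ell\ge2$, then $v_{c'}C_{c'}\le C_c-\delta_\ell$, and a node of level $j<\ell$ contributes at most $4n\lambda\delta_j$ to $U$. Hence
\[
U(b)-U(a)\le\lambda C_c-\lambda\delta_\ell\Bigl(1-\frac1{1000}-\frac1{50}-\frac47\Bigr)<u_c .
\]
If $\ell=1$, then $b=c'$, and $S$ consists exactly of the non-root nodes on the path to $c$. So $v_{c'}=0$, and $v_{c'+1}=1$ only if $c'+1=c$. Hence
\[
u_{c'}\le\lambda(C_c-\delta/2)+\lambda\delta/50<u_c .
\]
Lemma \ref{lem:mech}(3) now gives $\theta_c=1$, so $c$ is good.

It follows that some leaf $a$ is good, and that $S$ consists of the non-root nodes on its path. Either $a-1$ is the parent of $a$ or $\theta_{a-1}=0$. Thus $t_a\le C_a+\delta/1000+2\lambda$. If $a<N$, Lemma \ref{lem:mech}(4) gives $t_{a+1}\ge C_a+\delta/2-2\lambda>t_a$. This is impossible, because $a\in S$ and $a+1\notin S$. Therefore $a=N$, and $t_N\ge\delta-2\lambda\ge1$.
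\end{proof}

\subsection*{The information available to an algorithm}

Number the active variables $1,\dots,J$ as in \eqref{eq:order}. Let $\Psi_j$ be obtained from $\Psi$ by substituting $0$ for the variables numbered above $j$ and treating their coordinates as idle. It depends only on the locations of the first $j$ variables.

\begin{lemma}\label{lem:chain}
We have $\Psi=\Psi_j$ on the open set where all variables numbered $j$ or higher have magnitude less than $\zeta/2$.
\end{lemma}
\begin{proof}
The added idle terms vanish on this set. So it suffices to show that $\Psi$ does not depend there on the variables numbered above $j$. A term $\psi(\cdot)$ that contains such a variable involves only variables numbered $j$ or higher, and therefore it vanishes.

For the distance term, let $Z$ be the set of nodes $a$ for which $t_a$ is numbered $j$ or higher. This is a final segment of the preorder, so it is closed under taking descendants. Given a point of $P$ and its flow, set $\theta_a$, $t_a$ and $w_{a,0}$ to zero for all $a\in Z$. The result is still in $P$, and its other entries are unchanged. After adding the cube, the entries belonging to $Z$ contribute nothing to the distance. Hence the distance depends only on the variables $t_a$ and $w_{a,0}$ with $a\notin Z$. These are numbered at most $j$.
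\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix the random seed of the algorithm. Consider a simulated run in which query $j\le J$ is answered using \eqref{eq:f} with $\Psi_j$ in place of $\Psi$. In this run, query $j$ depends only on the locations of the first $j-1$ variables. Given those locations, each later variable is uniformly distributed over at least $D-J$ coordinates.

Call query $j$ \emph{lucky} if $\|z\|\le2R$ and some variable numbered $j$ or higher has magnitude at least $\zeta/2$. A vector of norm at most $2R$ has at most $16R^2M$ entries that large. So the probability of a lucky query among the first $J$ is at most $16J^2R^2M/(D-J)$. We choose $D$ to make this at most $1/10$.

Suppose that no query is lucky. For $\|z\|>2R$ the loss does not involve $\Psi$, and for $\|z\|\le2R$ Lemma \ref{lem:chain} applies. So the simulated run equals the real run. Each of its first $J$ queries has $\|z\|>2R$ or $|t_N|<1$. By Lemmas \ref{lem:reduce}, \ref{lem:path} and \ref{lem:tree}, none of them is $1$-critical for (A) and (B), and none is vertex $1$-critical for (C). Averaging over the seed yields one placement of the variables for which this has probability at least $9/10$.

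It remains to choose the parameters. Given the original $L,\Delta,\lambda,\vep$, carry out the construction with $\lambda/\vep$ in place of $\lambda$. Then replace $f(x)$ by $(\vep^2L_0/L)f(Lx/(\vep L_0))$, and rescale $x^0$ accordingly. The new instance is $L$-smooth, its penalty weight is $\lambda$, and $1$-critical points become $\vep$-critical points. Its gap is at most $\Delta$ provided that
\begin{equation}\label{eq:budget}
L_0\Delta_0\le T(\lambda/\vep)^2 .
\end{equation}
By \eqref{eq:gap} and the values of $E$, there is an absolute constant $C_1\ge10^5$ such that $L_0\Delta_0/(\lambda/\vep)^2$ is at most $C_1N$ for (A) and (B), and at most $(C_1n)^r$ for (C).

For the first part, take $N=\lfloor T/C_1\rfloor$. Use (A) if $T\le\lambda/\vep$, and otherwise use (B), for which $N+1\le T\le k$. For the second part, use (C) with $n=\lfloor T^{1/r}/C_1\rfloor$, so that $N\ge n^r\ge(2C_1)^{-r}T$. With $C=4C_1$, the hypotheses of the theorem imply \eqref{eq:budget} and the restrictions on $N$ and $n$. The claimed bounds follow from $J\ge NM\ge N\lambda/(2\vep)$.
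\end{proof}

\begin{remark}
Theorem \ref{thm:low} also applies to the composite subgradient of \cite{DL}, for any fixed positive stepsize parameters. That vector has the form $\nabla f(x)+u-v$, where $v\in\partial h(x)$ and $u\in\partial\phi(x^+)$ at the proximal point $x^+$. When its norm is at most $1$, the distance $\|x^+-x\|$ is bounded in terms of the stepsizes. For large $B$, all entries of $x^+$ are then positive whenever $\|z\|<B$, and Lemma \ref{lem:reduce} holds with the same proof. The second part of the theorem requires $v$ to be an extreme point.
\end{remark}

We finish by putting the upper and lower bounds together. Below, complexity means the number of queries needed to succeed with probability at least $1/2$ on all instances of all dimensions.

\begin{corollary}\label{cor:main}
Let $C$ be the constant of Theorem \ref{thm:low}.
\begin{enumerate}
\item If $\lambda\ge C\vep$ and $C\le T\le\max\{k,\lambda/\vep\}$, then each of the three notions of Section \ref{sec:pre} has complexity $\Theta(L\Delta/(\lambda\vep))$.
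\item Fix $k$, and let $\mathcal N_k(X)$ be the supremum over $\lambda>0$ of the complexity of $\vep$-stationarity. There is $c_k>0$ such that, as $X\to\infty$,
\[
c_kX^{1-\frac1{k+2}}\le\mathcal N_k(X)\le X^{1-\frac1{4k+2}+o(1)} .
\]
The same bounds hold for vertex $\vep$-criticality.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part combines Theorem \ref{thm:acc}(1) with Theorem \ref{thm:low}(1).

For the lower bound in the second part, choose $\lambda/\vep=(k^kX)^{1/(k+2)}$. Then $T=(\lambda/(k\vep))^k$, and Theorem \ref{thm:low}(2) applies with $r=k$ for large $X$.

For the upper bound, use Theorem \ref{thm:acc} if $\lambda/\vep\ge X^{1/(4k+2)}$, and Theorem \ref{thm:long} if $1\le\lambda/\vep<X^{1/(4k+2)}$. If $1/(4\sqrt k)\le\lambda/\vep<1$, use Theorem \ref{thm:long} with accuracy $\lambda$. For smaller $\lambda$, solve one subproblem of Algorithm \ref{alg:acc} with $\mu=\vep^2/(16\Delta)$, at a cost of $O(\sqrt X)$ queries. By \eqref{eq:decrease}, its output has $\rho_S(y)\le\vep/2$. The left side of \eqref{eq:res} is then at most $\vep/2+2\lambda\sqrt k\le\vep$ for every $v\in\partial h(y)$.
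\end{proof}

\begin{remark}
Taking $\lambda=C\vep$ and $k\ge X\ge C^3$ in the first part gives a lower bound of order $L\Delta/\vep^2$. So the order $\vep^{-2}$ in \cite{DL} cannot be improved uniformly in both $\lambda$ and $k$, even for Problem \eqref{main} with a convex loss. It can be improved as soon as either parameter is held fixed.
\end{remark}

\section{Conclusion}\label{sec:con}

For a smooth convex loss with the largest-$k$ norm penalty, we showed that the optimal gradient complexity is $\Theta(L\Delta/(\lambda\vep))$ in the range of Corollary \ref{cor:main}(1). For stationarity guarantees that are uniform in $\lambda$, we showed that the best exponent of $L\Delta/\vep^2$ is $1-\Theta(1/k)$.

Several questions remain open. The constant in the saving $\Theta(1/k)$ is not determined. The lower bound $c_kX^{1-1/(k+2)}$ is proved for vertex critical and stationary points, but not for all critical points. Our lower bounds count full gradients, so they do not show that the factor $m$ in Theorem \ref{thm:acc}(2) is necessary. They also use a dense starting point and a specially constructed loss, and they do not exclude better rates from $x^0=0$ or for particular losses such as least squares.

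\end{document}
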